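\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sCb}{\overline{\mathcal{C}}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\g}{\gamma}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\intr}{int}

\title{{\bf Classification with Multiclass Label Noise:\\ Necessity of the Volume Criterion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are corrupted at unknown rates, the true class-conditional distributions can be recovered only under some condition on them. For two classes, Blanchard, Flaska, Handy, Pozzi and Scott proved that a few natural requirements force this condition to be mutual irreducibility. We prove a necessity theorem for any number of classes. Suppose that a condition singles out the true distributions within their linear span, can be met in a dense set of spans, and holds for the raw data whenever it holds after label-blind filtering. Then it must select a simplex of largest volume among the distributions in the span. Conversely, being the only such simplex is a condition with all three properties. Thus the determinant criterion of nonnegative matrix factorization is, apart from ties, the only one available. No objective function, continuity or symmetry is assumed.

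We also show that the original two-class requirements are contradictory for three or more classes, and we give a discrimination rule that is strongly consistent under the volume condition, without anchor points or smoothness.
\end{abstract}

\section{Introduction}

In classification with $L\ge2$ classes and random label noise, the examples carrying label $i$ are drawn from a mixture of the true class-conditional distributions $P_1,\dots,P_L$:
\begin{equation}\label{eq:model}
X_i^1,\dots,X_i^{n_i}\stackrel{iid}{\sim}\Pt_i:=\sum_{j=1}^L\pi_{ij}P_j,\qquad i=1,\dots,L .
\end{equation}
We abbreviate this to $\Pt=\Pi P$. Neither the row-stochastic matrix $\Pi$ nor the sources $P$ are known, and no parametric form is imposed. We assume that $\Pt_1,\dots,\Pt_L$ are linearly independent. Then $\Pi$ is invertible, and $P$ and $\Pt$ have the same linear span. The problem is to decide which $L$ distributions in this span are the sources.

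For $L=2$, \citet{blanchard16} gave a complete answer. If $\pi_{12}+\pi_{21}<1$, it suffices that the sources be mutually irreducible, meaning that neither has the other as a mixture component. By their Theorem~11 this is also necessary: every universal, symmetric, continuous and stable decontamination operator returns the mutually irreducible solution. Geometrically, the distributions in the span form a segment, and the sources are its endpoints. For $L\ge3$ the segment becomes a convex body, and it is no longer evident which points should be chosen. We study the following conditions.
\begin{description}
\item[(A)] (Noise level) $\sum_i\pi_{ii}>\sum_i\pi_{i\sigma(i)}$ for every permutation $\sigma\ne\mathrm{id}$.
\item[(V)] (Volume irreducibility) Among the simplices whose vertices are distributions in the span of $P$, the one with vertices $P_1,\dots,P_L$ is the only one of largest volume.
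\end{description}
For $L=2$ these are exactly the two conditions of \citet{blanchard16}.

Our first contribution is to determine how far the two-class axioms reach. A stable operator exists on a given span if and only if its distributions form a simplex (Theorem~\ref{thm:stable}). Hence none exists on all spans when $L\ge3$. The same theorem recovers the two-class necessity result, up to the order of the sources, without the symmetry axiom.

Our second and main contribution is a necessity theorem for every $L$ (Theorem~\ref{thm:main}). We state three requirements on an identifiability condition, none of which mentions volume or optimization. Condition {\bf (V)} meets them, and any condition that meets them forces the sources to span a simplex of largest volume.

As a third contribution, we give a discrimination rule that is strongly consistent under {\bf (A)} and {\bf (V)} alone (Theorem~\ref{thm:consist}).

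\subsection{Related Work}

The multiclass model \eqref{eq:model} was studied by \citet{blanchard14} and \citet{katz19} under \emph{joint irreducibility}, which says that every distribution in the span of the sources is a mixture of them. \citet{katz16} derive a necessary irreducibility condition from a maximality axiom, by which the convex hull of the returned sources must contain every other solution. That axiom presupposes a greatest solution, which typically does not exist when $L\ge3$. Recent finite-sample bounds \citep{dejuan26} carry a bias term that measures the departure from the anchor-point assumption.

Weaker sufficient conditions come from nonnegative matrix factorization. The \emph{sufficiently scattered} condition is due to \citet{huang14}. \citet{huang16} and \citet{fu18} showed that, under it, a determinant criterion recovers the factors. On a finite feature space, {\bf (V)} says precisely that the criterion of \citet{fu18} succeeds, so the criterion and its sufficiency are theirs. \citet{li21} brought volume minimization to label noise. They use the label flipping model, in which the criterion also depends on the class priors. Related results are given by \citet{chen23} for topic models and by \citet{vuthanh26} for maximum-volume factorization. These works fix a criterion and ask when it succeeds. We fix no criterion and show that the determinant is forced. To our knowledge, no earlier result does this.

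Our argument has two antecedents in economics. In geometric form, our requirements resemble the invariance and independence axioms of \citet{nash50}, and Lemma~\ref{lem:first} is a symmetry argument in his spirit. It yields only a first-order condition. This is not enough here, because volume has local maxima that are not global, and independence alone does not make choices transitive \citep[see][]{peters91}. We pass from local to global by constructing a potential, an idea used in mechanism design by \citet{saks05} and \citet{archer08}.

\subsection{Notation}

The feature space $\sX$ is an infinite standard Borel space, in which we fix distinct points named $1,2,\dots$. A \emph{tuple} is a column of $L$ linearly independent distributions on $\sX$. Let $d=L-1$, let $E=\{\g\in\R^L:\sum_i\g_i=1\}$, and let $\Delta=\conv\{e_1,\dots,e_L\}$. Simplices, polytopes and convex bodies are always $d$-dimensional subsets of $E$, and their convergence is in the Hausdorff metric. A \emph{vertex simplex} of a polytope is a simplex whose vertices are vertices of the polytope. ``Largest'' refers to volume.

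For a tuple $P$, put
\[
K(P):=\{\g\in E:\g^TP\text{ is a probability distribution}\}.
\]
This set is closed, convex and contains $\Delta$. It is bounded, since a recession direction $u$ would make $u^TP$ a nonnegative measure of mass zero. The tuples with the same span as $P$ are the $\Gamma P$ with $\Gamma$ invertible and rows in $K(P)$. The map $\g\mapsto\Gamma^T\g$ takes $K(\Gamma P)$ onto $K(P)$. It takes $\Delta$ onto the simplex spanned by the rows of $\Gamma$, whose volume is $|\det\Gamma|\vol\Delta$.

\begin{defn}
A tuple $P$ is \emph{weakly volume irreducible} if $\Delta$ is a largest simplex in $K(P)$, and \emph{volume irreducible} if it is the only one.
\end{defn}

In this notation, joint irreducibility is $K(P)=\Delta$. Sufficient scattering, in the form used by \citet{fu18}, says that $\|\g\|_2<1$ for all $\g\in K(P)$ other than $e_1,\dots,e_L$. The first implies the second, and the second implies {\bf (V)} by Hadamard's inequality.

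\subsection{Outline}

Section~\ref{sec:challenge} explains what changes beyond two classes. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:select} reduces it to a theorem about polytopes. Section~\ref{sec:consist} treats consistency. The longer proofs are in the appendix.

\section{The Challenge of More Than Two Classes}\label{sec:challenge}

We begin with an elementary fact and an example.

\begin{lemma}\label{lem:vertex}
Some largest simplex of a polytope is a vertex simplex. If only one vertex simplex is largest, then it is the only largest simplex.
\end{lemma}
\begin{proof}
Write each vertex of a largest simplex as a convex combination of vertices of the polytope. By multilinearity, its determinant is an average of determinants of vertices, so every term of positive weight is a largest vertex simplex. If one of the combinations is nontrivial, this produces two of them.
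\end{proof}

{\bf Example.} For $0<a<1$, consider the distributions on four points
\[
P_1=(1-a,0,0,a),\qquad P_2=(0,1-a,a,0),\qquad P_3=(0,0,\tfrac12,\tfrac12).
\]
Here $K(P)$ is a quadrilateral with vertices $e_1,e_2,e_3$ and $y=(t,t,1-2t)$, where $t=1/(2-2a)$. So the span contains no jointly irreducible tuple. The three vertex triangles containing $y$ have areas $t$, $t$ and $2t-1$ relative to $\Delta$. Hence $P$ is volume irreducible exactly when $a<\frac12$, whereas it is sufficiently scattered exactly when $a<\frac14$. If $\frac14<a<\frac12$, the strict inequalities involved persist under small perturbations. Thus no nearby tuple on four points has a sufficiently scattered tuple in its span.

\medskip
We now transfer the axioms of \citet{blanchard16} to $L$ classes. Fix a tuple $Q$, and let $\fT$ be the set of tuples with the same span, viewed as a subset of $K(Q)^L$. A \emph{decontamination operator on $\fT$} is a map $\phi:\fT\to\fT$ such that every $\Pt\in\fT$ equals $\Pi\phi(\Pt)$ for some stochastic $\Pi$. It is \emph{stable} if each $P$ in its range satisfies $\phi(\Pi P)=P$ for all stochastic $\Pi$ close enough to the identity.

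\begin{thm}\label{thm:stable}
A stable decontamination operator on $\fT$ exists if and only if $K(Q)$ is a simplex, that is, if and only if $\fT$ contains a jointly irreducible tuple. If such an operator is continuous, each of its values is a reordering of that tuple.
\end{thm}

For $L=2$, $K(Q)$ is always a simplex, and we obtain the necessity of mutual irreducibility. For $L\ge3$, every polytope containing $\Delta$ is some $K(Q)$, by Lemma~\ref{lem:dict} below. Universality and stability are then contradictory, even without continuity or symmetry. A multiclass theory must therefore ask for less than an explanation of every observed tuple.

\section{Volume Irreducibility: Sufficiency, Necessity, and Denoising}\label{sec:main}

\subsection{Sufficiency}

\begin{prop}\label{prop:suff}
Two volume irreducible tuples with the same span are reorderings of each other. Consequently $\Pt=\Pi P$ has at most one solution satisfying {\bf (A)} and {\bf (V)}.
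\end{prop}
\begin{proof}
Let the tuples be $P$ and $P'=\Gamma P$. The rows of $\Gamma$ lie in $K(P)$, and those of $\Gamma^{-1}$ lie in $K(P')$. One of the two determinants has modulus at least one, so $\Gamma$ is a permutation matrix. At most one ordering of the columns of $\Pi$ satisfies {\bf (A)}.
\end{proof}

\subsection{Necessity}

We identify a condition on the sources with the set $\sM$ of tuples satisfying it. One of our requirements concerns preprocessing.

\begin{defn}
A tuple $P$ is a \emph{filtered version} of a tuple $P'$ if there are a sub-Markov kernel $M$ on $\sX$ and a constant $c>0$ such that $\int M(x,\cdot)\,dP_i'(x)=cP_i$ for all $i$.
\end{defn}

Filtering transforms features and discards examples without looking at labels, and it keeps the same fraction of every class. Dropping a feature is an example. It turns $\Pi P'$ into $\Pi P$, so the noise matrix is unchanged.

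\begin{defn}
A set $\sM$ of tuples is \emph{admissible} if it has the following properties.

(i) Generic universality: for each $N\ge L$, the tuples on $\{1,\dots,N\}$ whose span contains a member of $\sM$ are dense among all tuples on $\{1,\dots,N\}$.

(ii) Identifiability: if $P,P'\in\sM$ and $\Pi P=\Pi'P'$ for invertible matrices $\Pi,\Pi'$, then $P'$ is a reordering of $P$.

(iii) Monotonicity: if a filtered version of $P'$ belongs to $\sM$, then so does $P'$.
\end{defn}

Property (i) is a weak form of universality. It asks only for a source in the span, and only for a dense set of spans. Property (ii) says that the span determines the sources up to order. Property (iii) says that a condition certifying the noise matrix for filtered data also certifies it for the raw data, which the learner is free to filter.

\begin{thm}\label{thm:main}
Let $L\ge2$.
\begin{enumerate}
\item The set of volume irreducible tuples is admissible. Moreover, Lebesgue-almost every tuple on $\{1,\dots,N\}$ has a volume irreducible tuple in its span.
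\item If $\sM$ is admissible, then every member of $\sM$ is weakly volume irreducible.
\item If $\sM$ is admissible, then every finitely supported volume irreducible tuple has a reordering in $\sM$.
\end{enumerate}
\end{thm}

Thus, whenever $K(\Pt)$ has a single largest simplex, no admissible condition can name any other sources. On a finite feature space, all admissible conditions name the same sources for almost every $\Pt$. The theorem does not say how ties are resolved.

Joint irreducibility and sufficient scattering satisfy (ii) and (iii), but the example shows that they fail (i) already for $L=3$. In the other direction, suppose that sources are chosen in each span by some other criterion, for instance by maximizing a sum of pairwise distances. If this choice satisfies (i) and (ii), and ever selects a simplex that is not largest, then it violates (iii).

{\bf Remark:} In (ii) the signs of the entries of $\Pi$ and $\Pi'$ are unrestricted, as in \citet{fu18}. For $L\le3$, and given (iii), it is equivalent to require (ii) for stochastic matrices only; see Appendix~\ref{app:sign}. For $L\ge4$ we make no claim about that weaker requirement.

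\begin{proof}[Proof of part 1]
Property (ii) is Proposition~\ref{prop:suff}. If $P$ is a filtered version of $P'$, then $\g^TP'\ge0$ implies $\g^TP\ge0$. Hence $\Delta\subset K(P')\subset K(P)$, which gives (iii).

For (i), let $Q$ be a tuple on $\{1,\dots,N\}$ and $w\in(0,\infty)^N$. Put $b_i=\sum_kw_kQ_i(k)$ and $Q^w_i(k)=w_kQ_i(k)/b_i$. The vertices of $K(Q^w)$ are the points $\mathrm{diag}(b)z/(z^Tb)$, where $z$ is a vertex of $K(Q)$. The vertex simplex arising from $z_1,\dots,z_L$ has relative volume
\[
|\det(z_1,\dots,z_L)|\,\frac{\prod_ib_i}{\prod_jz_j^Tb}.
\]
Distinct points $z\in E$ give nonproportional linear forms $z^Tb$. By unique factorization, two different vertex simplices can therefore have equal volume only on the zero set of a nonzero polynomial in $b$. The linear map $w\mapsto b$ has rank $L$, so all ties are avoided by some $w$ arbitrarily close to $(1,\dots,1)$. By Lemma~\ref{lem:vertex}, the span of $Q^w$ then contains a volume irreducible tuple. This proves (i). The exceptional tuples form a semialgebraic set with empty interior, which is a null set.
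\end{proof}

\subsection{Maximal Denoising}

For $L=2$ we have $\det\Pi=1-\pi_{12}-\pi_{21}$, so a large total noise level means a small determinant. To extend total variation separation, let $p_i$ be a density of $P_i$ with respect to a common measure $\mu$, and put
\[
\mathrm{Sep}(P):=\int\bigl|\det(p_i(x_j))_{i,j}\bigr|\,d\mu(x_1)\cdots d\mu(x_L)>0 .
\]
If $(\Pi,P)$ and $(\Pi',\Gamma P)$ both solve \eqref{eq:model}, then
\[
|\det\Pi'|=|\det\Pi|/|\det\Gamma|,\qquad \mathrm{Sep}(\Gamma P)=|\det\Gamma|\,\mathrm{Sep}(P).
\]
Under {\bf (V)}, the true solution is therefore, up to order, the only minimizer of $|\det\Pi'|$ and the only maximizer of $\mathrm{Sep}$. By Theorem~\ref{thm:main}, a solution whose sources satisfy \emph{any} admissible condition attains both optima.

\section{Selecting a Simplex in a Polytope}\label{sec:select}

\subsection{Reduction to Geometry}

\begin{lemma}\label{lem:dict}
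Let $K\supset\Delta$ be a polytope with $N$ facets. There is a tuple $P'$ on $\{1,\dots,N\}$ with $K(P')=K$, for which the inequalities $\g^TP'(k)\ge0$ are the facet inequalities. Every tuple $P$ with $K\subset K(P)$ is a filtered version of every finitely supported tuple $P'$ with $K(P')=K$.
\end{lemma}
\begin{proof}
Write the cone over $K$ as $\{\g:a_k^T\g\ge0,\ k\le N\}$. The $a_k$ span $\R^L$, and have nonnegative entries because $\Delta\subset K$. The all-ones vector is interior to the dual cone, so it equals $\sum_kw_ka_k$ with all $w_k>0$. Take $P'(k)=w_ka_k$.

For the second claim, let $a_k$ now denote the nonzero vectors of point masses of $P'$. They generate the dual of the cone over $K$. Let $p$ be the vector of densities of $P$ with respect to $\mu=\sum_iP_i$. For each vertex $\g$ of $K$ we have $\g^Tp\ge0$ a.e., so $p(x)$ lies in that dual cone a.e. Triangulating the cone gives $p=\sum_kf_ka_k$ with measurable $f_k\ge0$, and $f_k\le1/\|a_k\|_1$. For small $c>0$, take $M(k,dx)=cf_k(x)\mu(dx)$ on the support of $P'$, and $M=0$ elsewhere.
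\end{proof}

\begin{defn}
A \emph{selection} is a set $\sC$ of pairs $(S,K)$, with $K$ a polytope and $S\subset K$ a simplex, such that:
\begin{description}
\item[(S1)] $(S,K)\in\sC$ implies $(gS,gK)\in\sC$ for every affine bijection $g$ of $E$;
\item[(S2)] $(S,K)\in\sC$ implies $(S,K')\in\sC$ for every polytope $K'$ with $S\subset K'\subset K$;
\item[(S3)] $(S,K),(S',K)\in\sC$ implies $S=S'$;
\item[(S4)] for every polytope $K$ there are $(S_r,K_r)\in\sC$ with $K_r\to K$, such that every limit point of vertices of the $K_r$ is a vertex of $K$.
\end{description}
\end{defn}

\begin{thm}\label{thm:select}
Let $\sC$ be a selection. If $(S,K)\in\sC$, then $S$ is a largest simplex in $K$. If $S$ is the only largest simplex in a polytope $K$, then $(S,K)\in\sC$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
Let $\sC$ consist of the pairs $(g\Delta,gK(P))$, with $P\in\sM$ finitely supported and $g$ an affine bijection. Lemma~\ref{lem:dict} and (iii) give
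\begin{equation}\label{eq:down}
P\in\sM,\quad P'\text{ finitely supported},\quad K(P')\subset K(P)\quad\Longrightarrow\quad P'\in\sM .
\end{equation}
Property (S1) is clear, and (S2) follows from \eqref{eq:down} and Lemma~\ref{lem:dict}. By \eqref{eq:down}, if $Q$ is finitely supported and $(S,K(Q))\in\sC$, then $\Gamma Q\in\sM$ for some $\Gamma$ whose rows are the vertices of $S$. Together with (ii), this gives (S3).

For (S4), first translate the facet hyperplanes of $K$ by small generic amounts. This gives simple polytopes $K'$ tending to $K$. Each vertex of $K'$ lies on $d$ hyperplanes whose normals are fixed and independent, so limit points of such vertices are vertices of $K$. After an affine map, $K'=K(Q)$ with $Q$ as in the first part of Lemma~\ref{lem:dict}. Because $K'$ is simple, a small change of $Q$ moves each vertex slightly and creates no new one. By (i), some arbitrarily small change $Q'$ has a member of $\sM$ in its span, and then $K(Q')$ occurs in a pair of $\sC$. A diagonal sequence proves (S4).

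Now let $P\in\sM$, not necessarily finitely supported, and let $S\subset K(P)$ be a simplex. By Lemma~\ref{lem:dict} and \eqref{eq:down}, $(\Delta,\conv(\Delta\cup S))\in\sC$. Theorem~\ref{thm:select} gives $\vol S\le\vol\Delta$, which is part 2. If $P$ is finitely supported and volume irreducible, the same theorem gives $(\Delta,K(P))\in\sC$. Hence a reordering of $P$ is in $\sM$.
\end{proof}

\subsection{A First-Order Condition}

Fix a selection $\sC$. It is nonempty, so $(S,S)\in\sC$ for every simplex $S$. Since no continuity is assumed, we also work with the set $\sCb$ of limits $(S,K)$ of pairs in $\sC$ for which $K$ is a convex body. This set is affinely invariant, and is closed under limits of the same kind.

\begin{lemma}\label{lem:closure}
(a) If $(S,K)\in\sCb$, then $S$ is a simplex. Every convex body $K$ occurs in such a pair.

(b) Let $(S,K)\in\sCb$ and let $F\subset K$ be finite. Then $(S,\conv(S\cup F))$ belongs to $\sCb$, and it belongs to $\sC$ if $F\subset\intr K$.
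\end{lemma}
\begin{proof}
Suppose that $(\Delta,K)\in\sC$ and that some $y\in K$ has $y_1=-1$. The affine map $x\mapsto x+x_1(y-e_1)$ exchanges $e_1$ and $y$, and fixes $e_2,\dots,e_L$. It preserves $\conv(\Delta\cup\{y\})$ but not $\Delta$, contradicting (S1)--(S3). The same applies to each coordinate, so $K\subset\{\g:\min_i\g_i\ge-1\}$. Hence $\vol S\ge(L+1)^{-d}\vol K$ throughout $\sC$. Part (a) follows by (S4) and compactness.

For (b), let $(S_r,K_r)\in\sC$ tend to $(S,K)$. Choose affine maps $g_r\to\mathrm{id}$ with $g_rS_r=S$. Then $g_rK_r\to K$, so $g_rK_r$ eventually contains any finite $F\subset\intr K$, and (S2) applies. A general $F$ is a limit of such sets.
\end{proof}

\begin{lemma}\label{lem:first}
(a) If $(S,K)\in\sCb$, then each barycentric coordinate of $S$ is at most $1$ on $K$.

(b) If $(S,K)\in\sC$, then $S$ is a vertex simplex of $K$. Every polytope $K$ has a vertex simplex $S$ with $(S,K)\in\sCb$.
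\end{lemma}
\begin{proof}
Let $\sD$ be the set of nonzero vectors $v$ parallel to $E$ such that $(\Delta,\conv(\Delta\cup\{e_1+tv\}))\in\sC$ for all small $t>0$. By (S2), if $(\Delta,K)\in\sC$ and $x\in K\setminus\{e_1\}$, then $x-e_1\in\sD$.

We claim that $\sD$ contains no pair $v,-v$. Suppose it does, and let $g(x)=x+tx_1v$ with $t>0$ small. This map fixes $e_2,\dots,e_L$, and
\[
ge_1=e_1+tv,\qquad g^{-1}e_1=e_1-\frac{t}{1+tv_1}\,v .
\]
So $\Delta$ is selected both in $\conv(\Delta\cup g\Delta)$ and in $\conv(\Delta\cup g^{-1}\Delta)$. Applying $g$ to the second pair contradicts (S3). The claim shows that a vertex of a selected simplex is never the midpoint of a segment in $K$. With (S4) and Lemma~\ref{lem:closure}(a), this proves (b).

Apply Lemma~\ref{lem:closure}(a) to a ball. After an affine map we obtain an ellipsoid $B$ with $(\Delta,B)\in\sCb$. There is an open half-space $U$ of directions $v$ such that $e_1+tv\in\intr B$ for small $t>0$, and $U\subset\sD$ by Lemma~\ref{lem:closure}(b). Every permutation $\sigma$ of the coordinates $2,\dots,L$ preserves $\sD$. If $\sigma U\ne U$, some $v\in U$ would have $-v\in\sigma U$, contrary to the claim. Thus the unit normal of $U$ is fixed by all such $\sigma$, and $U$ is $\{v_1<0\}$ or $\{v_1>0\}$. The second is impossible, since $e_2-e_1\in\sD$. By the claim again, $v_1\le0$ on $\sD$. This proves (a) for $\sC$, and for $\sCb$ by passing to the limit.
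\end{proof}

The rest of the proof of Theorem~\ref{thm:select} is in Appendix~\ref{app:select}. There we move the vertices of $K$ and study the places where the selected simplex jumps. We show that its volume cannot jump, and then that this volume cannot decrease as $K$ grows out of any given simplex.

\section{Consistent Classification with an Unknown Noise Matrix}\label{sec:consist}

Fix class priors $q_1,\dots,q_L$. Let $R(f)=\sum_iq_iP_i(f(X)\ne i)$, and let $R^*$ be its infimum over all classifiers. Let $\sB_n$ be successively finer measurable partitions of $\sX$ that generate its $\sigma$-algebra, where $\sB_n$ has at most $\sqrt n$ cells. At stage $n$, suppose that every $n_i\ge n$, and let $\wh Q$ be the column of empirical distributions. Define the compact set
\[
\wh K_n:=\Bigl\{\g\in E:\ \|\g\|_1\le n,\ \ \sum_{B\in\sB_n}\bigl(\g^T\wh Q(B)\bigr)_-\le2n^{-1/4}\|\g\|_1\Bigr\}\supset\Delta .
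\]
Let $\wh\Gamma_n$ maximize $|\det\Gamma|$ over matrices with rows in $\wh K_n$, with the rows ordered so that the trace of $\wh\Gamma_n^{-1}$ is largest. On each cell $B$, let $\wh f_n$ predict a class maximizing $q_i(\wh\Gamma_n\wh Q)_i(B)$. Ties are broken measurably. We do not claim that this rule is computationally efficient.

\begin{thm}\label{thm:consist}
For every tuple $\Pt$, almost surely $(\wh\Gamma_n)$ is bounded, and the rows of each of its limit points span a largest simplex in $K(\Pt)$. If {\bf (A)} and {\bf (V)} hold, then almost surely $\wh\Gamma_n^{-1}\to\Pi$ and $R(\wh f_n)\to R^*$.
\end{thm}
\begin{proof}
For each $i$, the sum $\sum_{B\in\sB_n}|\wh Q_i(B)-\Pt_i(B)|$ has mean at most $n^{-1/4}$, by Cauchy--Schwarz. By McDiarmid's inequality, it exceeds $2n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. Almost surely this happens only finitely often, and we work on that event. In particular, $K(\Pt)\subset\wh K_n$ for large $n$.

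Let $\g_n\in\wh K_n$, and suppose that $u_n=\g_n/\|\g_n\|_1\to u$ along a subsequence. For large $n$, every union $B$ of cells of $\sB_n$ satisfies $u_n^T\Pt(B)\ge-4n^{-1/4}$. So $u^T\Pt$ is nonnegative on a generating algebra, and is therefore a nonnegative measure. It is nonzero by linear independence, so $\sum_iu_i>0$. Hence $\g_n=u_n/\sum_iu_{n,i}$ converges along the subsequence to a point of $K(\Pt)$. These two facts prove the first assertion.

Under {\bf (V)}, every limit point is $\Pi^{-1}$ with its rows permuted, and {\bf (A)} fixes the permutation. It follows that $\sum_{i,B}q_i|(\wh\Gamma_n\wh Q)_i(B)-P_i(B)|\to0$. This sum bounds the excess risk of $\wh f_n$ over the best classifier that is constant on the cells of $\sB_n$. The risk of the latter tends to $R^*$ by martingale convergence.
\end{proof}

\section{Conclusion}

For any number of classes, generic universality, identifiability and monotonicity under filtering force the sources to span a simplex of largest volume. Mutual irreducibility is the one-dimensional case of this rule. Two questions remain open: what can be concluded for $L\ge4$ when (ii) is required only for stochastic matrices, and whether the prior-dependent criterion of the label flipping model has a similar characterization.

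\appendix

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:stable}}

Write $K=K(Q)$, and identify $\fT$ with the affinely independent elements of $K^L$. If $K$ is a simplex, the constant operator returning its vertices is stable.

Conversely, let $\phi$ be stable. The preimage of each value of $\phi$ has nonempty interior in $E^L$, so $\phi$ takes only countably many values. Let $S_1,S_2,\ldots\subset K$ be the corresponding simplices. Every simplex in $K$ lies in one of them.

Assume $d\ge2$, since a segment is a simplex. Each point of $\partial K$ lies in some $\partial S_r$, so $\partial K$ is covered by countably many hyperplanes. By Baire's theorem, every nonempty open subset of $\partial K$ has a nonempty open part lying in one hyperplane. Thus the facets of $K$, meaning its faces of dimension $d-1$, are dense in $\partial K$. So $K$ is the intersection of the half-spaces they determine. Being bounded, it has at least $L$ distinct facets $F_1,\dots,F_L$.

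Choose $x_1\in F_1$ outside the hyperplane of $F_L$. We can then choose $x_i\in F_i$, for $i=2,\dots,L$, outside the affine hull of the preceding points. So the affinely independent elements of $F_1\times\dots\times F_L$ form a nonempty relatively open set, and it is covered by the closed sets $S_r^L$. By Baire's theorem, one $S_r$ contains a nonempty relatively open part of every $F_i$. The hyperplanes of the $F_i$ support $K\supset S_r$, so they are the $L$ facet hyperplanes of $S_r$. Hence $K=S_r$.

If $\phi$ is also continuous, it is constant on each connected component of $\fT$, because its range is countable. Two elements of $\fT$ with the same orientation are connected: shrink both to a small size near an interior point of $K$, and use the connectedness of $GL^+(d)$. So each component contains an ordering of the vertices of $K$. There $\phi$ must return those same vertices in some order. \qed

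\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}

If $L=2$, Lemma~\ref{lem:first}(a) shows that $\sC$ consists of the pairs $(K,K)$, as required. Assume $L\ge3$, and fix $m\ge L+2$.

Let $\Omega$ be the open set of configurations $X=(x_1,\dots,x_m)\in E^m$ that affinely span $E$, and let $p=md$ be its dimension. It is the product of $E$ with the set of $(m-1)\times d$ matrices of rank $d$. It is therefore homotopy equivalent to the Stiefel manifold of $d$-frames in $\R^{m-1}$, which is simply connected because $m-1\ge d+2$.

For an $L$-element set $I\subset\{1,\dots,m\}$, put
\[
S_I(X)=\conv\{x_a:a\in I\},\qquad v_I(X)=\vol S_I(X),
\]
\[
R_I=\{X\in\Omega:(S_I(X),\conv X)\in\sCb\}.
\]
The sets $R_I$ are closed in $\Omega$, and they cover $\Omega$ by Lemma~\ref{lem:first}(b). By Lemma~\ref{lem:closure}(a), $v_I>0$ on $R_I$.

\medskip\noindent{\bf Step 1: the shape of $R_I$.}
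On $\{v_I>0\}$, use as coordinates the ordered simplex $(x_a)_{a\in I}$ and the barycentric coordinates of the remaining points. By affine invariance, $R_I$ becomes the product of the set of all ordered simplices with
\[
A=\{Y\in E^{m-L}:(\Delta,\conv(\Delta\cup Y))\in\sCb\}.
\]
The set $A$ is closed, and it is bounded by Lemma~\ref{lem:first}(a). By Lemma~\ref{lem:closure}(b), it contains every segment from one of its points to a point of $\Delta^{m-L}$. Put the origin at the center of a ball of radius $r_0$ in $\Delta^{m-L}$. The gauge $\rho$ of $A$ then satisfies $\rho(Y+Y')\le\rho(Y)+\|Y'\|/r_0$. So $A=\{\rho\le1\}$ is bounded by a Lipschitz graph over the sphere. Consequently:
\begin{itemize}
\item $R_I$ is the closure of its interior, and its boundary is Lebesgue null;
\item $\intr R_I$ has two components, one for each orientation of $(x_a)_{a\in I}$;
\item by Rademacher's theorem, $R_I$ has Lebesgue density $\frac12$ at $\mathcal H^{p-1}$-almost every boundary point, where $\mathcal H^{p-1}$ is Hausdorff measure.
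\end{itemize}

Let $X\in\intr R_I$. Dilate the points $x_a$, $a\notin I$, slightly about the centroid of $S_I(X)$. The new configuration is still in $R_I$, and the interior of its convex hull contains the old points $x_a$, $a\notin I$. By Lemma~\ref{lem:closure}(b),
\begin{equation}\label{eq:interior}
X\in\intr R_I\quad\Longrightarrow\quad(S_I(X),\conv X)\in\sC .
\end{equation}
Configurations of distinct points are dense, so (S3) shows that the sets $\intr R_I$ are pairwise disjoint. Hence $R_I\cap\intr R_J=\emptyset$ for $I\ne J$.

Let $Z$ be the closed set of configurations lying in at least three of the $R_I$. Such a configuration is on the boundary of all three. Three essentially disjoint sets cannot all have density $\frac12$ at one point, so $\mathcal H^{p-1}(Z)=0$.

\medskip\noindent{\bf Step 2: motions that preserve a boundary.}
Let $X^0$ lie in exactly two of the sets, $R_I$ and $R_J$. Fix $a\notin I$, and write $X^y$ for $X$ with $x_a$ replaced by $y$. We claim that, for $(X,y)$ near $(X^0,x^0_a)$,
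\begin{equation}\label{eq:slide}
X\in R_J\ \text{ and }\ v_J(X^y)=v_J(X)\quad\Longrightarrow\quad X^y\in R_J .
\end{equation}

By Lemma~\ref{lem:first}(b), the polytope $K=\conv(X\cup\{y\})$ has a vertex simplex $S$ with $(S,K)\in\sCb$. If $(X,y)$ is close enough to $(X^0,x^0_a)$, then $S$ is one of
\[
S_I(X),\qquad S_J(X),\qquad S_J(X^y).
\]
Otherwise, take a sequence of counterexamples converging to $(X^0,x^0_a)$, with a fixed choice of $L$ among the $m+1$ points. The limiting simplex is nondegenerate, so the choice does not include both $x_a$ and $y$. The limit then places $X^0$ in a third set $R_{I'}$, a contradiction.

Suppose first that $X\in\intr R_J$, and that either $a\notin J$ or $v_J(X^y)>v_J(X)$. If $S=S_I(X)$, then $X\in R_I$ by Lemma~\ref{lem:closure}(b), which Step 1 excludes. If $a\notin J$, the other two candidates coincide. If $a\in J$, the barycentric coordinate of $S_J(X)$ belonging to $x_a$ is close to $1$ at $y$, so it equals $v_J(X^y)/v_J(X)>1$ there. Lemma~\ref{lem:first}(a) then excludes $S_J(X)$. In every case $S=S_J(X^y)$, and $X^y\in R_J$ by Lemma~\ref{lem:closure}(b).

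Any pair $(X,y)$ as in \eqref{eq:slide} is a limit of pairs of the kind just treated, since $R_J$ is the closure of its interior. As $R_J$ is closed, \eqref{eq:slide} follows.

\medskip\noindent{\bf Step 3: the boundary follows the level sets of $v_J/v_I$.}
Near $X^0$, let $u$ be the indicator of $R_J$, and let $f=\log(v_J/v_I)$. The local flows of the following vector fields preserve both $u$ and $f$:
\begin{enumerate}
\item infinitesimal affine maps applied to all $m$ points;
\item translations of one point $x_a$ with $a\notin I\cup J$;
\item the slides $W_{a;b,c}=(x_b-x_c)\cdot\partial_{x_a}$, with $a\in J\setminus I$ and $b,c\in J\setminus\{a\}$.
\end{enumerate}
For the first kind this is affine invariance. The other two preserve $v_I$ and $v_J$, and \eqref{eq:slide} applies in both directions of time. So each of these fields $W$ satisfies $Wf=0$, and $Wu=0$ in the sense of distributions. Both equations pass to Lie brackets and to combinations with smooth coefficients. For distinct $a,b\in J\setminus I$, choose $c\in J\setminus\{a,b\}$, which is possible since $L\ge3$. Then
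\begin{equation}\label{eq:bracket}
[W_{a;b,c},W_{b;a,c}]=(x_b-x_c)\cdot\partial_{x_b}-(x_a-x_c)\cdot\partial_{x_a}.
\end{equation}

We check that these fields and brackets span $\ker df$ at each point. Given $\xi\in\ker df$, subtract a field of the first kind so that $\xi$ vanishes at the points indexed by $I$. Then subtract fields of the second kind, so that only the points indexed by $J\setminus I$ move. Write their velocities as $\xi_a=\sum_{b\in J}\xi_{ab}x_b$ with $\sum_b\xi_{ab}=0$. The formula for the derivative of a determinant gives
\[
df(\xi)=\sum_{a\in J\setminus I}\xi_{aa}.
\]
The slides span the velocities with all $\xi_{aa}=0$. The brackets \eqref{eq:bracket} supply every diagonal $(\xi_{aa})$ with sum zero. This proves the assertion, and the formula also shows that $df\ne0$.

Hence every smooth field $W$ with $Wf=0$ is locally a smooth combination of these fields and brackets, and so satisfies $Wu=0$. Taking $W=(\partial_kf)\partial_l-(\partial_lf)\partial_k$ for all pairs of coordinates $k,l$, we obtain
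\begin{equation}\label{eq:wedge}
du\wedge df=0\quad\text{near }X^0 .
\end{equation}

\medskip\noindent{\bf Step 4: the selected volume is continuous.}
Define a locally bounded one-form almost everywhere on $\Omega$ by
\[
\omega=d\log v_I\quad\text{on }\intr R_I .
\]
It is exact near a point that lies in only one $R_I$. Near a point that lies in exactly two, $\omega=d\log v_I+u\,df$, which is closed by \eqref{eq:wedge}. Thus $d\omega=0$ on $\Omega\setminus Z$, in the sense of distributions.

The set $Z$ is removable. Given a test function $\psi$, cover $Z\cap\operatorname{supp}\psi$ by finitely many balls whose radii $r_j$ have $\sum_jr_j^{p-1}$ arbitrarily small. Cutoffs on the doubled balls give a smooth $\chi$ that equals $1$ near $Z\cap\operatorname{supp}\psi$, with $\int(|\chi|+|\nabla\chi|)$ arbitrarily small. Test $d\omega$ against $(1-\chi)\psi$ and pass to the limit, using that $\omega$ is bounded on $\operatorname{supp}\psi$. This shows that $d\omega=0$ on $\Omega$.

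By the Poincar\'e lemma, applied after mollification, $\omega$ has Lipschitz primitives on small balls. Since $\Omega$ is simply connected, $\omega=dh$ for a locally Lipschitz function $h$ on all of $\Omega$. On each component of each $\intr R_I$, the difference $h-\log v_I$ is constant.

These constants all agree. Consider the finite group generated by the permutations of the $m$ points and by one Euclidean reflection of $E$. Each element $\tau$ preserves $\omega$, so $h\circ\tau-h$ is constant. This constant is zero because $\tau$ has finite order. The group preserves volumes and, by Step 1, acts transitively on the components of all the sets $\intr R_I$. After subtracting the common constant and taking closures, we have
\begin{equation}\label{eq:potential}
h=\log v_I\quad\text{on }R_I,\text{ for every }I .
\end{equation}

\medskip\noindent{\bf Step 5: the selected volume is largest.}
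Fix $X\in\Omega$ and any $J$ with $v_J(X)>0$. Let $z$ be the centroid of $S_J(X)$. For $t\in[0,1]$, define $X(t)\in\Omega$ by keeping the points indexed by $J$ and setting $x_a(t)=z+t(x_a-z)$ for $a\notin J$. Since $\conv X(0)=S_J(X)$, we have $X(0)\in R_J$ and $h(X(0))=\log v_J(X)$.

Suppose that $0<t<1$ and $X(t)\in R_I$. Let $\lambda_a$, $a\in I$, be the barycentric coordinates of $S_I(X(t))$. The velocity of $x_a(t)$ is $(x_a(t)-z)/t$ for $a\notin J$. Lemma~\ref{lem:first}(a) therefore gives
\begin{equation}\label{eq:mono}
\frac{d}{dt}\log v_I(X(t))=\frac1t\sum_{a\in I\setminus J}\bigl(1-\lambda_a(z)\bigr)\ge0 .
\end{equation}
Any sequence $t_r\downarrow t$ has a subsequence along which $X(t_r)$ stays in one $R_I$, and that set also contains $X(t)$. By \eqref{eq:potential} and \eqref{eq:mono}, the continuous function $t\mapsto h(X(t))$ has a nonnegative lower right derivative throughout $(0,1)$. It is therefore nondecreasing, and $h(X)\ge\log v_J(X)$. We conclude that
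\begin{equation}\label{eq:max}
X\in R_I\quad\Longrightarrow\quad v_I(X)=\max_Jv_J(X).
\end{equation}

Finally, given a polytope $K$, let $X$ list $m\ge L+2$ distinct points of $K$, including all its vertices. If $(S,K)\in\sC$, then by Lemma~\ref{lem:first}(b) we have $S=S_I(X)$ for some $I$, and $X\in R_I$. By \eqref{eq:max} and Lemma~\ref{lem:vertex}, $S$ is a largest simplex.

Conversely, suppose that $S$ is the only largest simplex in $K$. Then $S=S_I(X)$ for some $I$, and the inequalities $v_I>v_J$, $J\ne I$, hold in a neighborhood of $X$. By \eqref{eq:max} this neighborhood meets no other $R_J$, so it lies in $R_I$. Now \eqref{eq:interior} gives $(S,K)\in\sC$. \qed

\subsection{Stochastic Matrices Suffice When $L\le3$}\label{app:sign}

Assume (iii), and assume (ii) only for invertible stochastic matrices. The set $\sC$ constructed in Section~\ref{sec:select} still satisfies (S1) and (S2). Two different simplices selected in the same polytope have disjoint interiors, since a simplex inside both would be a common contamination of the two sources. It is enough to deduce (S3). Indeed, by \eqref{eq:down}, two members of $\sM$ with the same span give two simplices that are both selected in their convex hull.

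If $L=2$ and $(S,K)\in\sC$, then also $(K,K)\in\sC$, and so $S=K$.

Let $L=3$ and $(\Delta,K)\in\sC$. If some $x\in K\setminus\{e_1\}$ had $x_1\ge1$, then $K$ would contain a point $y\ne e_1$ with $y_1=1$. There is an affine map exchanging $e_1$ with $y$ and $e_2$ with $e_3$. It preserves $\conv(\Delta\cup\{y\})$ and sends $\Delta$ to a different, overlapping triangle, which is impossible. So each barycentric coordinate of a selected triangle is less than $1$ on $K$, except at its own vertex.

Suppose that two different triangles are selected in $K$. They are separated by the line through an edge of one of them, so we may take them to be $\Delta$ and $S\subset\{\g_1\le0\}$. Then $S$ lies in the triangle with vertices $e_2$, $e_3$ and $(-1,1,1)$, and omits the last vertex. Hence $\vol S<\vol\Delta$. On the other hand, consider the points outside $S$ at which all barycentric coordinates of $S$ are less than $1$. They form three disjoint open triangles, each of area $\vol S$. The connected set $\intr\Delta$ lies in one of them, so $\vol\Delta\le\vol S$, a contradiction. \qed

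\end{document}
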